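# Tight Comparison Bounds for Testing Uniformity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many equality comparisons between samples are needed to test whether a distribution on $n$ elements is uniform or $\varepsilon$-far from uniform. A *collision tester* places independent samples on the vertices of a graph and rejects if too many edges have equal endpoints. Meir (2021) conjectured that every such tester needs $\Omega(n/\varepsilon^4)$ edges. We prove this conjecture. We also characterize, up to constant factors, the graphs on which collision testing succeeds. We then allow adaptive comparisons and arbitrary decision rules, and determine the trade-off between samples and comparisons. With $q$ samples, the optimal number of comparisons is of order $n/\varepsilon^4$ for $q\le n$, of order $n^2/(q\varepsilon^4)$ for $n\le q\le n/\varepsilon^2$, and of order $n/\varepsilon^2$ thereafter, provided $q\ge C\sqrt n/\varepsilon^2$. A fixed comparison graph attains each of these rates.

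## 1 Introduction

Uniformity testing asks whether an unknown distribution $p$ on $n$ elements equals the uniform distribution $u$, or satisfies $\|p-u\|_1\ge\varepsilon$. The answer does not depend on the names of the elements, so a tester only needs to know which samples are equal. The classical tester compares all pairs among $\Theta(\sqrt n/\varepsilon^2)$ samples. When the samples are held by different machines, or arrive in a stream, only some pairs can be compared. These pairs form a *comparison graph*. Meir (2021) analyzed the testers that reject when the number of collisions on such a graph is large. He conjectured that no graph allows them to succeed with $o(n/\varepsilon^4)$ edges.

The difficulty is that comparisons sharing a sample are dependent, and the dependence carries information. Suppose every element has probability $(1\pm\varepsilon)/n$. A star with $O(n/\varepsilon^2)$ leaves measures the probability of its center well enough to notice the deviation. On this graph, the laws of the collision count under the two hypotheses are almost disjoint. The conjecture therefore cannot be proved by showing that this standard hard distribution is indistinguishable from uniform.

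In Section 3, we split each sample into a bucket and a sign, which reduces the collision count to a quadratic form on a random subgraph. In Section 4, we couple one uniform sample with two non-uniform ones, and show that at least one of the two is usually accepted whenever the uniform one is. This proves the conjecture (Theorem 2). We then show that the smallest distance detectable by a collision tester, on a graph with $m$ edges and degree vector $d$, is of order
$$\max\big\{(n/m)^{1/4},\ \|d\|_2/m\big\}$$
(Theorem 3). In Section 5, we drop all restrictions on the tester. The conjectured bound remains true, even for adaptive testers, as long as the number of samples is $O(n)$. With more samples it fails, and we determine the rate that replaces it (Theorems 4 and 5).

### 1.1 Related Work

Collision testing originates with Goldreich and Ron (2000). Paninski (2008) proved that $\Omega(\sqrt n/\varepsilon^2)$ samples are necessary, and we use his hard distribution. Diakonikolas et al. (2016) showed that counting all collisions matches this bound. Diakonikolas et al. (2019) used bipartite comparison patterns for testing with limited memory or communication.

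The closest work is that of Meir (2021), who introduced general comparison graphs. His Theorem 3 shows that a collision tester succeeds if it has $m\ge Cn/\varepsilon^4$ edges and at most $c\varepsilon^2m^2/\sqrt n$ pairs of adjacent edges. His Conjecture 21 states that the first condition is necessary, which he notes is true for disjoint edges. We prove it for every graph. We also remove the factor $\sqrt n$ from the second condition, and show that what remains is necessary.

Bhattacharya et al. (2017) proved limit theorems for the collision count of an arbitrary graph under the uniform distribution. We need to compare two distributions at the same threshold, including cases where the count has large atoms. For this we use the invariance principle of Mossel et al. (2010), the inequality of Carbery and Wright (2001), and a simple form of the regularity method for polynomial threshold functions (Diakonikolas et al., 2010). The tester in Section 5 combines a standard unbiased quadratic statistic (Chan et al., 2014; Acharya et al., 2015) with Levin's method of dividing work among scales (see Goldreich, 2014).

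## 2 Preliminaries

The letters $c$ and $C$ denote positive absolute constants, which we do not optimize.

### 2.1 Problem Setting

Fix $n\ge2$ and $0<\varepsilon\le1/2$. A distribution $p$ is *$\varepsilon$-far* if $\|p-u\|_1\ge\varepsilon$. Samples $(X_v)_{v\in V}$, with $|V|=q$, are drawn independently from $p$.

A *comparison tester* asks at most $m$ questions of the form "is $X_v=X_w$?", and then accepts or rejects. It has no other access to the samples. It may be randomized, and each question may depend on the earlier answers. Formally, it is a distribution over decision trees of depth at most $m$. It has *error* $\delta$ if it accepts $u$, and rejects each $\varepsilon$-far distribution, with probability at least $1-\delta$.

### 2.2 Collision Testers

A tester is *nonadaptive* if its questions are the edges of a fixed simple graph $G=(V,E)$. In this case $m=|E|$, and $d=(d_v)_{v\in V}$ is the degree vector. Define the collision count and its mean under $u$ by
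$$Z:=\sum_{vw\in E}\mathbf 1[X_v=X_w],\qquad \mu:=m/n.$$
The *collision tester* $(G,T)$ accepts if and only if $Z<T$. We allow every real threshold $T$, so this class includes Meir's testers.

## 3 Representing the Comparisons

This section describes the distribution behind our lower bounds and the dependence among the edges.

### 3.1 Buckets and Signs

Let $k:=\lfloor n/2\rfloor$. Identify the domain with $[k]\times\{\pm1\}$, plus one element $*$ if $n$ is odd. Put $b:=n\varepsilon/(2k)$, so that $\varepsilon\le b\le3\varepsilon/2$, and define
$$p^b(j,s):=\frac{1+bs}{n},\qquad p^b(*):=\frac1n .$$
Then $\|p^b-u\|_1=\varepsilon$.

We generate $X_v$ from a *bucket* $J_v$ and an independent *sign* $S_v$. The bucket equals each $j\in[k]$ with probability $2/n$, and equals $*$ with the remaining probability. We set $X_v=(J_v,S_v)$, unless $J_v=*$, in which case $X_v=*$.

Signs of mean $0$ give $u$, and signs of mean $b$ give $p^b$. We write $\Pr_0$ and $\Pr_b$ for these two laws. The buckets have the same distribution under both.

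### 3.2 Shared Samples

The following is the decomposition of Hoeffding (1948), applied along the edges of a graph.

**Lemma 1.** *Let $K$ be a bounded symmetric kernel, and let $X,X'\sim p$ be independent. Put $\theta:=\mathbb EK(X,X')$ and $K_1(x):=\mathbb EK(x,X')-\theta$. Then*
$$\sum_{vw\in E}K(X_v,X_w)=m\theta+\sum_vd_vK_1(X_v)+R,$$
*where $R$ has mean zero, is uncorrelated with the middle term, and satisfies $\mathbb ER^2\le m\,\mathbb EK(X,X')^2$.*

*Proof.* The remainder is the sum, over edges $vw$, of $K(X_v,X_w)-K_1(X_v)-K_1(X_w)-\theta$. Each summand has conditional mean zero given either endpoint. It is therefore uncorrelated with every function of a single sample, and with the summand of every other edge. It is an orthogonal projection of $K(X_v,X_w)$, so its second moment is at most $\mathbb EK^2$. ∎

For the equality kernel under $u$, we have $K_1=0$, and hence $\operatorname{Var}_0Z\le\mu$.

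## 4 Bounds for Collision Testers

In this section, we prove the conjecture and then determine which graphs admit a collision tester.

### 4.1 An Anti-concentration Inequality

The *influence* of a variable in a multilinear polynomial is the sum of the squared coefficients of the monomials that contain it. We use the following standard combination of the invariance principle with Gaussian anti-concentration.

**Theorem 1** (Mossel et al., 2010; Carbery and Wright, 2001). *Let $Q$ be a multilinear polynomial of degree at most two in independent uniform signs. Suppose its variance is $W>0$ and every influence is at most $\tau W$. Then, for every real $t$ and every $\eta>0$,*
$$\Pr\big[\,|Q-t|\le\eta\sqrt W\,\big]\le C\big(\tau^{1/16}+\sqrt\eta\big).$$

The condition on influences matters here. If $n=2$ and $G=K_{2,m/2}$, then $Z$ equals its mean exactly with probability at least $1/2$.

### 4.2 The Number of Edges

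We first show that a small bias in the signs can roughly halve a lower-tail probability, but cannot reduce it further.

**Lemma 2.** *There is a constant $c_0\in(0,1)$ with the following property. Let $F$ be the edge set of a simple graph, and let $Q(s):=\sum_{vw\in F}s_vs_w$. If $0<b\le c_0$ and $b^4|F|\le c_0$, then, for every real $t$,*
$$\Pr_b[Q(S)<t]\ \ge\ \tfrac12\Pr_0[Q(S)<t]-\tfrac1{50}.$$

*Proof.* Let $S$ be uniform. Independently, put each vertex in a set $A$ with probability $b$. Obtain $S^+$ and $S^-$ from $S$ by setting all coordinates in $A$ to $+1$ and to $-1$, respectively. Both $S^+$ and $-S^-$ have independent coordinates of mean $b$. Since $Q$ is even, $Q(S^+)$ and $Q(S^-)$ both have the law of $Q$ under $\Pr_b$.

When these two values are averaged, the edges with exactly one endpoint in $A$ cancel. Writing $F[A]$ for the edges inside $A$, we get
$$\frac{Q(S^+)+Q(S^-)}2=Q(S)+D,\qquad D:=|F[A]|-\sum_{\substack{vw\in F\\ \{v,w\}\cap A\ne\emptyset}}S_vS_w .$$
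If the average is below $t$, then so is one of the two values. Therefore
$$2\Pr_b[Q<t]\ \ge\ \Pr_0[Q<t]-\Pr\big[Q(S)<t\le Q(S)+D\big].\tag{1}$$
It suffices to bound the last probability by $1/25$.

Fix $\tau,\eta\in(0,1)$ so that the bound in Theorem 1 is at most $1/100$. We reveal coordinates of $S$ one at a time. When a set $H$ has been revealed, let $F_H$ be the set of edges that avoid $H$. Then
$$Q=\text{const}+\sum_{v\notin H}\ell_vS_v+\sum_{vw\in F_H}S_vS_w$$
for some integers $\ell_v$. The conditional variance and the influences are
$$W=\sum_{v\notin H}\ell_v^2+|F_H|,\qquad I_v=\ell_v^2+\deg_{F_H}(v).$$
If some $v$ has $I_v>\tau W$, we reveal it. Otherwise we stop.

To bound the number of steps, consider $\Psi:=\sum_{v\notin H}\ell_v^2+2|F_H|$, which is at most $2W$. Revealing $v$ removes the term $\ell_v^2$ and $\deg_{F_H}(v)$ edges. It also increases $\ell_w^2$ by one, in expectation, for each unrevealed neighbor $w$. Thus $\Psi$ decreases in expectation by exactly $I_v\ge\tau\Psi/2$.

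Initially $\Psi=2|F|\le2b^{-4}$, and $\Psi\ge1$ as long as we have not stopped. With $h:=\lceil b^{-1/2}\rceil$, the final set $H$ therefore satisfies
$$\Pr[|H|>h]\le2b^{-4}e^{-\tau h/2},\qquad \Pr[|H|\le h,\ A\cap H\neq\emptyset]\le bh .$$
Both bounds tend to zero with $b$. Each is at most $1/100$ if $c_0$ is small enough.

Now condition on $H$, on its signs, and on $A\cap H=\emptyset$. The remaining signs are uniform, and the remaining vertices lie in $A$ independently with probability $b$. The sum in the definition of $D$ has second moment at most $b\sum\ell_v^2+2b|F_H|\le2bW$. Moreover,
$$\mathbb E|F[A]|=b^2|F_H|\le b^2\sqrt{|F|\,W}\le\sqrt{c_0W}.$$
Hence $\mathbb E|D|\le3\sqrt{c_0W}$.

If $W=0$, then $D=0$ and the last event in (1) cannot occur. If $W>0$, that event requires either $|Q(S)-t|\le\eta\sqrt W$ or $|D|>\eta\sqrt W$. The first has probability at most $1/100$ by Theorem 1. The second has probability at most $3\sqrt{c_0}/\eta$, which is at most $1/100$ for small $c_0$. The four error terms sum to at most $1/25$. ∎

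**Theorem 2** (Meir's conjecture). *There is a constant $c>0$ such that every collision tester with error $1/4$ has $m\ge cn/\varepsilon^4$.*

*Proof.* Suppose $m<cn/\varepsilon^4$, where $c$ is sufficiently small in terms of $c_0$.

If $b>c_0$, then $\varepsilon>2c_0/3$. Under both laws, $\mathbb EZ\le2m/n\le1/100$. So $Z=0$ with probability at least $0.99$ under both, and the tester's answer at $Z=0$ is wrong for one of them.

If $b\le c_0$, let $F$ consist of the edges $vw$ with $J_v=J_w\ne*$. Let $Z_*$ count the edges with $J_v=J_w=*$. Then
$$Z=Z_*+\frac{|F|+Q(S)}2 .$$
Given the buckets, acceptance is thus an event of the form $Q(S)<t$. Since $\mathbb E|F|\le2m/n$, Markov's inequality gives $b^4|F|\le c_0$ with probability at least $0.99$. We apply Lemma 2 on this event and average over the buckets, obtaining
$$\Pr_b[Z<T]\ \ge\ \tfrac12\Pr_0[Z<T]-0.03\ \ge\ \tfrac38-0.03\ >\ \tfrac14 .$$
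The tester therefore fails on $p^b$. ∎

The conclusion also holds for $1/2<\varepsilon\le1$. The uniform distribution on $\lfloor n/2\rfloor$ elements is $1$-far and has $\mathbb EZ\le3m/n$, so the argument of the first case applies.

### 4.3 The Degree Sequence

A large number of edges does not suffice if they are concentrated on a few samples. The next theorem shows that this is the only other obstruction.

**Theorem 3.** *Let $G$ be any comparison graph.*

*(a) If $m\ge4000\,n/\varepsilon^4$ and $\|d\|_2\le\varepsilon m/40$, then the collision tester with $T=\mu(1+\varepsilon^2/8)$ has error $1/10$.*

*(b) If some collision tester on $G$ has error $1/10$, then $m\ge cn/\varepsilon^4$ and $\|d\|_2\le C\varepsilon m$.*

*Proof.* (a) Under $u$, Chebyshev's inequality gives $\Pr[Z\ge T]\le64/(\mu\varepsilon^4)<1/10$.

Now let $p$ be $\varepsilon$-far, and put $f_x:=np(x)$. Only the lower tail of $Z$ matters, so we may discount collisions on heavy elements. Define
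$$K(x,y):=\mathbf 1[x=y]\min\{1,3/f_x\},\qquad Z':=\sum_{vw\in E}K(X_v,X_w)\le Z .$$
Since the $f_x$ average to one, $\mathbb EZ'=\mu(1+\gamma)$, where
$$\gamma=\frac1n\sum_xg(f_x),\qquad g(f):=f\min\{f,3\}-2f+1=\begin{cases}(f-1)^2,&f\le3,\\ f+1,&f>3.\end{cases}$$
The numbers $(1-f_x)_+$ average to at least $\varepsilon/2$, so $\gamma\ge\varepsilon^2/4$ by Jensen's inequality.

In the notation of Lemma 1, $K_1(X)$ is the centered version of $\min\{f_X,3\}/n$. Hence
$$\mathbb EK_1(X)^2\le\frac1{n^3}\sum_xf_x\big(\min\{f_x,3\}-1\big)^2\le\frac{4\gamma}{n^2}.$$
Also $\mathbb EK^2\le\mathbb EK\le3/n$. Lemma 1 gives $\operatorname{Var}Z'\le4\gamma\|d\|_2^2/n^2+3\mu$. Since $T\le\mu(1+\gamma/2)$,
$$\Pr[Z<T]\le\frac{\operatorname{Var}Z'}{(\mu\gamma/2)^2}\le\frac{64\|d\|_2^2}{\varepsilon^2m^2}+\frac{192}{\mu\varepsilon^4}<\frac1{10}.$$

(b) The bound on $m$ is Theorem 2. Since $\|d\|_2\le2m$, we may assume $\varepsilon\le1/20$. We must have $T>\mu-2\sqrt\mu$, since otherwise $u$ is accepted with probability at most $1/4$.

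Apply Lemma 1 to the equality kernel under $p^b$. Here $\theta\le(1+b^2)/n$ and $K_1(X_v)=b\xi_v/n$, where
$$\xi_v:=S_v\mathbf 1[J_v\ne*]-\varepsilon .$$
These variables are independent and centered, with $\mathbb E\xi_v^2\ge0.66$ and $|\xi_v|\le1.05$. In particular, $\mathbb E\xi_v^4\le3(\mathbb E\xi_v^2)^2$.

Let $L$ be $\sum_vd_v\xi_v$ divided by its standard deviation, which is at least $0.8\|d\|_2$. Then $\mathbb EL^4\le3$, and Hölder's inequality gives $\mathbb E|L|\ge1/\sqrt3$. Since $L$ is centered, a second application of Hölder's inequality gives
$$\frac1{2\sqrt3}\le\mathbb E(-L)_+\le0.01+3^{1/4}\Pr[L<-0.01]^{3/4}.$$
Thus $\Pr[L<-0.01]\ge0.12$. The remainder in Lemma 1 exceeds $15\sqrt\mu$ with probability less than $0.01$. With probability more than $0.11$, therefore,
$$Z\le\mu(1+b^2)-0.008\,b\|d\|_2/n+15\sqrt\mu .$$
The tester has error $1/10$, so the right-hand side must be at least $T$. This yields
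$$0.008\,b\|d\|_2/n\le b^2\mu+17\sqrt\mu .$$
By Theorem 2, $\sqrt\mu\le C\varepsilon^2\mu$. It follows that $\|d\|_2\le C\varepsilon m$. ∎

### 4.4 Discussion of the Bounds

Theorem 3 separates two resources. The tester needs about $1/\varepsilon^4$ expected collisions, and it needs the ratio $m^2/\|d\|_2^2$ to be at least about $1/\varepsilon^2$. This ratio counts the samples that contribute substantially to $Z$. On a regular graph it equals $q/4$.

For example, on the complete bipartite graph $K_{h,h'}$ we have $\|d\|_2^2/m^2=1/h+1/h'$. A smaller side of size $h=\Theta(1/\varepsilon^2)$ is therefore necessary, and it is sufficient once the other side is long enough. Meir's sufficient condition requires $h=\Omega(\sqrt n/\varepsilon^2)$.

Theorem 2 turns any restriction on the number of edges into a lower bound for all collision testers. This is the use for which the conjecture was posed. If $r$ players each compare only their own $s$ samples, then $m\le rs^2/2$, so $s=\Omega(\sqrt{n/r}/\varepsilon^2)$. If a one-pass tester stores at most $w$ samples at a time, then $m\le wq$, so $q=\Omega(n/(w\varepsilon^4))$.

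## 5 On Adaptivity and the Trade-off with Samples

So far, the tester has only thresholded the total count. We now consider arbitrary comparison testers. Define
$$m^*(q):=\frac n{\varepsilon^4}\,\max\Big\{\varepsilon^2,\ \min\Big\{1,\frac nq\Big\}\Big\}.$$
We show that, for every $q\ge C\sqrt n/\varepsilon^2$, the optimal number of comparisons is $\Theta(m^*(q))$.

### 5.1 A Lower Bound for Adaptive Testers

Fix a deterministic tester. Call a question $vw$ a *hit* if $J_v=J_w$, whether or not the signs agree. A sample becomes *touched* at its first hit. Let $N$ be the number of touched samples at the end of the run. Let $\Gamma$ be the number of ordered pairs $(v,w)$ of distinct samples such that $v$ is touched and $J_v=J_w$.

We first bound these two quantities, and then show that they control what the tester learns.

**Lemma 3.** $\ \mathbb E_0N\le8m/n$ *and* $\mathbb E_0\Gamma\le16(m/n)(1+2q/n)$.

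*Proof.* In the *$v$-masked run*, every question involving $v$ is answered "no", and every other question is answered truthfully. This run is independent of $(J_v,S_v)$. It agrees with the real run until the first hit involving $v$.

Condition on all buckets and signs except those of $v$. List the distinct buckets of the samples compared with $v$ in the masked run, in order of first appearance. Let their probabilities be $\pi_1,\dots,\pi_r$, each at most $2/n$, and put $\Pi_i:=\pi_1+\dots+\pi_i$.

The sample $v$ is touched exactly when $J_v$ is in the list, which has probability $\Pi_r$. The real run reaches the question introducing the $i$th bucket whenever $J_v$ avoids the earlier ones. So the expected number of real questions involving $v$ is at least
$$\sum_{i=1}^r(1-\Pi_{i-1})\ \ge\ \frac n2\sum_{i=1}^r\pi_i(1-\Pi_{i-1})\ \ge\ \frac n2\int_0^{\Pi_r}(1-x)\,dx\ \ge\ \frac{n\Pi_r}4 .$$
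Each question involves two samples. Taking expectations and summing over $v$ gives $\mathbb E_0N\le8m/n$.

For the second bound, consider an unordered pair in a common bucket with at least one touched member. It contributes at most two to $\Gamma$. Order it as $(v,w)$ so that $v$ is touched no later than $w$, where $w$ may never be touched.

Fix $w$. At most one $v$ is touched at the same time as $w$, and only if $w$ is touched. Every $v$ touched strictly earlier belongs to the set $V_w$ of samples touched in the $w$-masked run by questions not involving $w$. That run is itself a tester on the other samples, with at most $m$ questions, so $\mathbb E_0|V_w|\le8m/n$.

Since $J_w$ is independent of $V_w$ and of the other buckets, the expected number of $v\in V_w$ with $J_v=J_w$ is at most $(2/n)(8m/n)$. Summing over $w$,
$$\mathbb E_0\Gamma\le2\Big(\frac{8m}n+\frac{16qm}{n^2}\Big).\qquad∎$$

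Let $\mathrm{KL}$ denote the Kullback–Leibler divergence $\mathrm{KL}(\Pr_0\,\|\,\Pr_b)$ between the two laws of the answer sequence.

**Lemma 4.** $\ \mathrm{KL}\le2\varepsilon^2\,\mathbb E_0N$ *and* $\mathrm{KL}\le8\varepsilon^4\,\mathbb E_0\Gamma$.

*Proof.* Put $\beta:=\operatorname{artanh}b$. Since $b\le3\varepsilon/2\le3/4$, we have $\beta\le2\varepsilon$. The divergence between a fair sign and a sign of mean $\tanh x$, in that order, is $\ln\cosh x\le x^2/2$.

By data processing, we may add information to the transcript. In both arguments below we add all the buckets, which have the same law under the two hypotheses. The tester's questions are unchanged.

For the first bound, also record the sign of each sample when it is touched. These signs determine all the answers. Each is independent of the preceding record, so the chain rule gives $\mathrm{KL}\le(\beta^2/2)\,\mathbb E_0N$.

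For the second bound, record instead the product $S_vS_w$ at each hit. The hits so far divide the samples into connected components. The record determines the signs within a component $C$ up to a common flip, so it determines
$$a_C:=\Big|\sum_{v\in C}S_v\Big|.$$
Given the record, the flips of different components are independent. Under $\Pr_0$ they are fair. Under $\Pr_b$, the two possibilities for $C$ have likelihood ratio $e^{2\beta a_C}$, so its flip has bias $\tanh(\beta a_C)$.

Only a hit that merges two components adds anything to the record. If their values are $a$ and $a'$, the new sign is fair under $\Pr_0$. Under $\Pr_b$, its bias is
$$\tanh(\beta a)\tanh(\beta a')\le\tanh\big(\beta a\tanh(\beta a')\big)\le\tanh(\beta^2aa'),$$
where the first inequality uses concavity. The chain rule gives
$$\mathrm{KL}\le8\varepsilon^4\,\mathbb E_0\sum_{\text{merges}}a^2a'^2 .\tag{2}$$

It remains to bound this sum, although the tester may choose its merges using the values $a_C$. Condition on the buckets and work under $\Pr_0$. Fix a nonempty bucket containing $B$ samples, of which $N'$ are eventually touched. Just before a merge, *activate* any untouched endpoints, one at a time, as singleton components. Define
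$$Y:=\sum_Ca_C^2,\qquad \Phi:=\sum_{\{C,C'\}}a_C^2a_{C'}^2,$$
where the sums range over the active components of this bucket and over unordered pairs of distinct ones.

An activation increases $\Phi$ by the current value of $Y$, and increases $Y$ by one. A merge replaces $a^2$ and $a'^2$ by $a^2+a'^2\pm2aa'$, with a fair sign. In conditional expectation, it leaves $Y$ unchanged and decreases $\Phi$ by $a^2a'^2$. Thus $Y$ is a nonnegative submartingale whose final value has mean $\mathbb EN'$.

The potential $\Phi$ starts at zero and stays nonnegative. Hence, within this bucket,
$$\mathbb E\sum_{\text{merges}}a^2a'^2\le\sum_{i=2}^B\mathbb E\big[Y_i\,\mathbf 1[N'\ge i]\big],$$
where $Y_i$ is the value of $Y$ just before the $i$th activation. That moment is a stopping time, because the buckets and the past answers determine the next question and whether it is a hit. By optional stopping, each term is at most $\mathbb EN'$.

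The bucket therefore contributes at most $(B-1)\,\mathbb EN'$ to the sum in (2). The sum of $(B-1)N'$ over all buckets is $\Gamma$, which completes the proof. ∎

**Theorem 4.** *Every comparison tester with $q$ samples and error $1/4$ has $m\ge m^*(q)/768$ and $q\ge\sqrt n/(6\varepsilon^2)$.*

*Proof.* Include the tester's random coins in the transcript. The divergence is then an average over deterministic testers, and Pinsker's inequality shows that it is at least $1/2$. Lemmas 3 and 4 give
$$m\ge\frac n{32\varepsilon^2}\qquad\text{and}\qquad m\Big(1+\frac{2q}n\Big)\ge\frac n{256\varepsilon^4}.$$
These imply the first claim. The second, which is Paninski's bound, follows from Lemma 4 and $\mathbb E_0\Gamma\le2q^2/n$. ∎

For nonadaptive testers, a bound on the degrees can replace the bound on the number of samples.

**Corollary 1.** *Let $G$ have maximum degree at most $n/4$. Any decision rule on $G$ with error $1/4$ requires $m\ge n/(64\varepsilon^4)$. If $m\ge4000\,n/\varepsilon^4$, then a collision tester on $G$ has error $1/10$.*

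*Proof.* On a fixed graph, the buckets determine which components merge. Given the buckets, $\mathbb E_0[a_C^2a_{C'}^2]=|C||C'|$. So the expectation in (2) equals the expected number of unordered pairs of samples joined by a path of hits.

There are at most $m(n/4)^{\ell-1}$ paths of length $\ell$, and each consists of hits with probability at most $(2/n)^\ell$. The expectation is thus at most $4m/n$, and Pinsker's inequality gives the first claim. The second follows from Theorem 3(a), since $\|d\|_2^2\le mn/2$. ∎

### 5.2 A Matching Nonadaptive Tester

**Theorem 5.** *For every $q\ge\sqrt n/\varepsilon^2$, there is a nonadaptive tester with error $1/10$ that uses $O(q)$ samples and $O(m^*(q))$ comparisons.*

The proof is in Appendix A. For $q>n$, the graph is a disjoint union of complete bipartite graphs. Each of them measures the probabilities of a set of samples at a different precision.

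Replacing $q$ by $q/C$ changes $m^*(q)$ by at most a factor $C$. Theorems 4 and 5 therefore determine the optimal number of comparisons, up to a constant factor, for every budget $q\ge C\sqrt n/\varepsilon^2$. Adaptivity never saves more than a constant factor. Counting collisions is optimal when $q=O(n)$. With unlimited samples, it uses a factor $\Theta(1/\varepsilon^2)$ more comparisons than the best tester.

## A Proof of Theorem 5

If $q\le n$, apply Theorem 3(a) to a clique on $\lceil C\sqrt n/\varepsilon^2\rceil$ vertices. If $q>n/\varepsilon^2$, replace $q$ by $n/\varepsilon^2$. We may thus assume $n\le q\le n/\varepsilon^2$. Put $r:=n/(q\varepsilon^2)$, so that $1\le r\le\sqrt n$ and $m^*(q)=r^2q$.

**The graph.** Let $\kappa$ be a sufficiently large absolute constant, and define
$$h_j:=10^4\,8^j\lceil r^2\rceil,\qquad \lambda_j:=\kappa\,16^{-j}q/n,\qquad \theta_j:=7^jr\varepsilon .$$
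Then
$$\lambda_j\theta_j^2=\kappa r(49/16)^j\ge\kappa r3^j.\tag{3}$$
We use level $0$, and every level $j\ge1$ with $\theta_j<1$. Every level in use has $\lambda_j\ge\kappa3^j$.

Level $j$ is a complete bipartite graph between $h_j$ *hubs* and $\lceil2n\lambda_j\rceil$ *probes*. The total number of edges is $O(\sum_j2^{-j}r^2q)=O(m^*(q))$, and the total number of probes is $O(q)$. Level $0$ has $O(r^2)=O(q)$ hubs. At every other level, $8^j\le49^j<(r\varepsilon)^{-2}$, so these levels have $O(\varepsilon^{-2})=O(q)$ hubs in total.

**The decision rule.** At level $j$, the tester uses only an independent $\mathrm{Poisson}(n\lambda_j)$ number of probes. By Chebyshev's inequality, the probability that any level runs out of probes is $O(1/\kappa)$. We add this to the error and analyze an unlimited supply.

Let $N_v$ be the number of used probes equal to the hub $v$. Write $h:=h_0$ and $\lambda:=\lambda_0$. The tester rejects if either of the following holds:

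1. Some hub $v$ at a level $j$ with $\theta_j<1$ has $N_v\ge\lambda_j(1+\theta_j/2)$.
2. The statistic $U:=\sum_v\big[(N_v-\lambda)^2-N_v\big]$, summed over the hubs of level $0$, is at least $\lambda^2h\varepsilon^2/64$.

**Moments.** Put $\delta_x:=np(x)-1$. Let $c_x$ be the number of level-$0$ hubs equal to $x$, and define
$$s:=\sum_xc_x\delta_x^2,\qquad B:=\sum_{x:\,\delta_x\le1}c_x^2 .$$
We have $\mathbb EB\le h+2h^2/n=O(r^2)$. So $B\le Cr^2$ with probability at least $0.99$, where $C$ does not depend on $\kappa$.

Given the hubs, the probe counts of distinct elements are independent Poisson variables, with means $\nu_x=\lambda(1+\delta_x)$. For $P\sim\mathrm{Poisson}(\nu)$, the variable $(P-\lambda)^2-P$ has mean $(\nu-\lambda)^2$ and variance $2\nu^2+4\nu(\nu-\lambda)^2$.

If $\delta_x\le1$, this variance is at most $8\lambda^2+8\lambda^3\delta_x^2$, and $c_x\le\sqrt B$. If $\delta_x>1$, it is at most $16\lambda^3\delta_x^4$. Conditionally on the hubs, therefore,
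$$\mathbb EU=\lambda^2s,\qquad \operatorname{Var}U\le8\lambda^2B+8\lambda^3\sqrt B\,s+16\lambda^3s^2 .\tag{4}$$

**The uniform distribution.** By the Chernoff bound and (3), the first rule fires with probability at most $\sum_jh_j\exp(-\kappa r3^j/12)$. For large $\kappa$, this is at most $0.01$, uniformly in $r\ge1$.

For the second rule, $s=0$, and the threshold is at least $\lambda^2r^2\varepsilon^2=\lambda\kappa r$. When $B\le Cr^2$, Chebyshev's inequality and (4) show that it fires with probability at most $8B/(\kappa r)^2=O(\kappa^{-2})$. The total error is below $1/10$.

**A far distribution.** For $X\sim p$, let $\omega:=\min\{(\delta_X)_+,1\}$. When $\delta_x>0$, we have $p(x)-1/n=p(x)\delta_x/(1+\delta_x)$. It follows that
$$\mathbb E\omega\ge\sum_x\big(p(x)-1/n\big)_+\ge\varepsilon/2 .$$

Suppose first that $\Pr[\omega\ge\theta_j]\ge5/h_j$ for some $j$ with $\theta_j<1$. With probability at least $1-e^{-5}$, some hub $v$ of that level has $\delta_{X_v}\ge\theta_j$. Its count stochastically dominates a Poisson variable of mean $\lambda_j(1+\theta_j)$. By Chebyshev's inequality and (3), the first rule then fails to fire with probability at most $8/\kappa$.

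Otherwise, let $\omega':=\min\{\omega,\theta_0\}$. Then
$$\mathbb E[\omega-\omega']\le\sum_{j:\,\theta_j<1}\theta_{j+1}\frac5{h_j}\le\frac{35\,\varepsilon}{10^4\,r}\sum_{j\ge0}(7/8)^j<\frac\varepsilon4 .$$
Thus $\mathbb E\omega'\ge\varepsilon/4$, and $\mathbb E\omega'^2\ge\varepsilon^2/16$.

The variable $s$ is at least a sum of $h$ independent copies of $\omega'^2$. This sum has mean at least $h\varepsilon^2/16$, and its variance is at most $\theta_0^2$ times its mean. Chebyshev's inequality gives
$$\Pr[s<h\varepsilon^2/32]\le64r^2/h<0.01 .$$

Finally, condition on hubs for which $s\ge h\varepsilon^2/32$ and $B\le Cr^2$. The threshold of the second rule is then at most half of $\mathbb EU$. Moreover, $\lambda s\ge\kappa r$ and $\lambda\ge\kappa$. By (4), that rule fails to fire with probability at most
$$\frac{4\operatorname{Var}U}{(\lambda^2s)^2}\le\frac{32B}{(\lambda s)^2}+\frac{32\sqrt B}{\lambda s}+\frac{64}\lambda=O(1/\kappa).$$
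In both cases, the total error is below $1/10$ for sufficiently large $\kappa$. ∎
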